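# Which Random Horizons Give Softmax Policy Gradient Logarithmic Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

A random horizon makes the policy gradient (PG) estimator unbiased, and many horizon laws do so with comparable variance. We determine which of them lead quickly to an optimal policy. Our setting is unregularized tabular softmax PG with a constant stepsize, on a finite discounted MDP in which every policy reaches every state. We first prove that the expected regret after $K$ iterations is $\Theta(\log K)$ whenever the estimator has an envelope with an exponential moment and the stepsize is below an instance-dependent threshold. Cycles and ties between actions are allowed. If the optimal policy is unique, the expected suboptimality of the last iterate is $\Theta(1/K)$. We then give an exact criterion: reweighted GPOMDP with an independent horizon $H$ has this guarantee on all such MDPs if and only if $\sum_{j<t}(j+1)\gamma^j/\Pr(H>j)=O(t)$. Otherwise, on a one-state MDP and for every constant stepsize, its regret is $K^{1-o(1)}$ along a subsequence. The estimators Q-PGT, RPG and $\alpha$-UGPOMDP with $\alpha>0$ all have the logarithmic guarantee. UGPOMDP, which uses the horizon $\mathrm{Geom}(1-\gamma)$, does not: for small stepsizes its expected suboptimality on that MDP is $\exp(-\Theta(\sqrt{\log K}))$.

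## 1 Introduction

The discounted objective involves infinitely long trajectories, whereas a PG method can only collect finite ones. Stopping each trajectory at a random time resolves the mismatch without bias [6, 17, 22]. Yuan, Tretynko, Rossi and Hannagan [20] developed this idea into the $\alpha$-UPG family, in which a parameter $\alpha\in[0,1)$ divides the discount between the stopping rule and the reward weights. They proved that its members find an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples. Some of these estimators are unbounded, which is harmless in their analysis because it uses only two moments. They left convergence to a global optimum for future work.

For softmax policies, stationarity says little. Every nearly deterministic policy is nearly stationary, however poor it is. A global rate has to control how often noise pushes the iterates close to a bad policy and how long they stay there. With a constant stepsize this is delicate even for bandits [2, 7, 10], and Appendix B reviews what is known. We therefore ask whether unbiased PG, with one trajectory per update, can match the $1/K$ global rate of exact PG [13], and whether the answer depends on how the horizon is drawn.

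### 1.1 Outline and Contributions

§2 fixes the setting: a finite MDP, tabular softmax policies, a constant stepsize, and the standard condition that every policy reaches every state. §3 defines the unbiased estimator for an arbitrary horizon law. It also introduces the *envelope* of an estimator, a random variable that bounds the size of one update.

§4.1 contains the general result. If the envelope has an exponential moment and the stepsize is small enough, the expected regret is $\Theta(\log K)$ (Theorem 1). If moreover the optimal policy is unique, the last iterate converges at rate $\Theta(1/K)$. The constants depend on the instance, but nothing is assumed about the random iterates. To our knowledge, these are the first such bounds for unregularized stochastic softmax PG on general finite discounted MDPs satisfying this exploration condition. The main tool is a global Lyapunov function that is almost unaffected by noise between tied actions (Proposition 2).

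§4.2 characterizes the horizon laws with this guarantee (Theorem 4). The geometric horizon of UGPOMDP fails the criterion, while the sum of two such geometric variables passes it. For a family of laws that fail, we determine the subpolynomial rate up to constants in the exponent. The upper bound in this last result requires an MDP without ties.

Appendix A lists the limitations. The proofs are in Appendices C–E.

## 2 Preliminaries

### 2.1 Markov decision process (MDP)

Let $\{\mathcal S,\mathcal A,\mathcal P,r,\gamma,\rho\}$ be a finite MDP with $|r|\le r_{\max}$ and $\gamma\in(0,1)$. Put $M=|\mathcal A|$ and $N=|\mathcal S||\mathcal A|$. We index state-action pairs by $i=(s,a)$ and write $\pi_i=\pi_{s,a}=\pi(a\mid s)$.

A stationary policy $\pi$ has a value function $V^\pi$, an advantage function $A^\pi=Q^\pi-V^\pi$ and a return $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$. Its discounted occupancy is $\mu_s(\pi)=\sum_t\gamma^t\Pr^\pi(s_t=s)$. The optimal value function and return are $V^\star$ and $J^\star$. We exclude the trivial case in which every policy is optimal.

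**Assumption 1 (Exploration).** $\mu_s(\pi)>0$ for every state $s$ and every stationary policy $\pi$.

This holds whenever $\rho$ has full support, as is assumed for exact gradients in [1, 13].

The MDP is *tie-free* if $A^\sigma(s,a)\ne0$ for every deterministic policy $\sigma$, every $s$ and every $a\neq\sigma(s)$. This holds for Lebesgue-almost every reward function, but it often fails for sparse rewards. We assume it only where stated.

### 2.2 Policy gradient

Let $\pi^\theta_{s,a}\propto\exp(\theta_{s,a})$, with $\theta\in\mathbb R^N$. With $e_i$ the coordinate vectors, the score $\psi_i=\nabla\log\pi^\theta_i$ and the gradient $G=\nabla J$ are [1]

$$\psi_{s,a}=\sum_b\pi_{s,b}\,(e_{s,a}-e_{s,b}),\qquad G_{s,a}=\mu_s\,\pi_{s,a}\,A^\pi_{s,a}.\tag{1}$$

From a deterministic $\theta^{(0)}$, PG iterates

$$\theta^{(k+1)}=\theta^{(k)}+\eta\,\widehat G(\theta^{(k)}),\tag{2}$$

where $\widehat G$ averages $m\ge1$ fresh independent estimates. The expected suboptimality and the expected regret are

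$$\Delta_k=\mathbb E\big[J^\star-J(\theta^{(k)})\big],\qquad \mathrm{Reg}_K=\sum_{k<K}\Delta_k .$$

Positive constants $c,C$ may change from line to line. They may depend on the MDP and on the estimator, including $m$. In bounds on the iterates they may also depend on $\theta^{(0)}$. They never depend on $\eta$, $k$ or $K$.

## 3 Unbiased Policy Gradient Estimators with a General Horizon

### 3.1 Horizon laws

Let $H\ge1$ be a finite random integer, independent of the trajectory, with $p_t=\Pr(H>t)>0$ for all $t\geq 0$. Reweighting GPOMDP [3] by the survival probabilities gives

$$\widehat G(\theta)=\sum_{t=0}^{H-1}\frac{\gamma^t}{p_t}\,r(s_t,a_t)\sum_{t'=0}^{t}\psi_{s_{t'},a_{t'}}.\tag{3}$$

The largest update that a trajectory of length $t$ can produce is governed by

$$W(t)=\sum_{j=0}^{t-1}(j+1)\frac{\gamma^j}{p_j}.\tag{4}$$

The choice $p_t=\gamma^{(1-\alpha)t}$ gives $\alpha$-UGPOMDP [20]. For $\alpha>0$, the function $W$ is bounded. For $\alpha=0$, which is UGPOMDP, $W(t)=t(t+1)/2$. A second family is

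$$p_t=\gamma^t\big(1+(1-\gamma)t\big)^{2-q},\qquad q\in[1,2],\tag{5}$$

for which $W(t)=\Theta(t^q)$ and $\mathbb E H\le 2/(1-\gamma)$. At $q=2$ it is UGPOMDP. At $q=1$, the variable $H-1$ is the sum of two independent $\mathrm{Geom}(1-\gamma)$ variables on $\{0,1,\dots\}$.

We also consider $\alpha$-QPGT [20]. It draws $s_0\sim(1-\gamma)\mu$, $a_0\sim\pi(\cdot\mid s_0)$ and an independent $H-1\sim\mathrm{Geom}(1-\gamma^{1-\alpha})$, and returns

$$\widehat G(\theta)=\frac{1}{1-\gamma}\Big(\sum_{t<H}\gamma^{\alpha t}r(s_t,a_t)\Big)\psi_{s_0,a_0}.\tag{6}$$

This estimator is unbiased [20, Lemma 2]. It is Q-PGT at $\alpha=0$ and RPG [22] at $\alpha=1/2$.

### 3.2 Envelopes

Our upper bounds use only the following property of the estimator.

**Assumption 2 (Envelope).** For every $\theta$, we have $\mathbb E\,\widehat G(\theta)=G(\theta)$ and $\widehat G(\theta)=\sum_iZ_i\psi_i$ for random scalars $Z_i$. There is a random variable $\Omega$, whose law does not depend on $\theta$, such that

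$$\sum_i|Z_i|\le\Omega,\qquad \mathbb E\big[\,|Z_i|\;\big|\;\Omega\big]\le\pi_i\,\Omega\quad\text{for all }i.$$

For $\nu\in(0,1]$, we say that the envelope has *order* $\nu$ if $\mathbb E\exp(\lambda\Omega^\nu)<\infty$ for some $\lambda>0$.

**Lemma 1.** *For every batch size $m$, the estimators (3) and (6) satisfy Assumption 2. For (6), the envelope has order $1$. For (3), it has order $1/q$ whenever $W(t)=O(t^q)$ with $q\ge1$.*

**Remark 1.** No fixed truncation works on all MDPs. Take a state that is never revisited and whose actions lead to different rewards, with no reward arriving before the truncation time. The logits of that state never move, so the regret is linear.

## 4 Global Convergence Analysis

### 4.1 General analysis under an envelope

**Theorem 1 (Logarithmic regret).** *Suppose that Assumptions 1 and 2 hold and that the envelope has order $1$. There is $\eta_0>0$, depending only on the MDP and the law of $\Omega$, such that for every $\theta^{(0)}$, every $\eta\in(0,\eta_0]$ and every $K\ge1$,*

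$$\frac{c\log(1+\eta K)-C}{\eta}\le\mathrm{Reg}_K\le\frac{C\log(2+\eta K)}{\eta}.\tag{7}$$

*If the optimal policy is unique, then also*

$$\frac{c}{1+\eta K}\le\Delta_K\le\frac{C}{1+\eta K}.\tag{8}$$

To describe the proof, list the distinct value functions of deterministic policies as $V^1,\dots,V^L=V^\star$, so that their returns satisfy $J_1\le\dots\le J_L$. Let $A^\ell$ be the advantage function determined by $V^\ell$. Define the *untied mass*

$$u_\ell(\pi)=\sum_{i:\,A^\ell_i\ne0}\pi_i,\qquad u=\min_\ell u_\ell .$$

The gradient is $O(u)$, and $J^\star-J$ is comparable to $u_L$.

The difficulty is that the noise need not be small when $u$ is. Tied actions can keep exchanging probability at a constant rate while the useful drift is arbitrarily weak. A Lyapunov function must therefore be nearly insensitive to those exchanges.

Call $h:\mathbb R^N\to\mathbb R$ *regular* if it is $C^2$ with bounded gradient and bounded Hessian. We measure its exposure to noise by

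$$\mathcal Nh=\sum_s\sum_{a\ne b}\pi_{s,a}\pi_{s,b}\Big(\big|\langle\nabla h,e_{s,a}-e_{s,b}\rangle\big|+\big\|\nabla^2h\,(e_{s,a}-e_{s,b})\big\|\Big).$$

**Proposition 2 (Lyapunov function).** *Under Assumption 1, there are a regular function $\Phi$ and $\beta\in(0,1]$ such that, on all of $\mathbb R^N$,*

$$\langle\nabla\Phi,G\rangle\ge cu,\qquad\mathcal N\Phi\le Cu,\tag{9}$$

$$u\ge ce^{-|\Phi|},\qquad u_L\le Ce^{-\beta\Phi},\qquad u_L\le Cu\,(1+e^{-\Phi}).\tag{10}$$

*If the optimal policy is unique, one can take $\beta=1$.*

The building block is a substitute for $\log(1/\pi_{s,a})$. For a small constant $\kappa>0$, let

$$D_{s,a}(\theta)=\sum_{b\in\mathcal A}\log\Big(1+\frac{\pi_{s,b}}{\kappa\,\pi_{s,a}}\Big).\tag{11}$$

Updates preserve the sum of the logits at each state. Hence exchanges between actions much more likely than $a$ almost cancel in (11). Both the drift and the noise of $D_{s,a}$ are $O(\pi_{s,a})$, and its drift opposes the advantage of $a$ unless that advantage is close to zero. Appendix D combines these functions, one value function $V^\ell$ at a time.

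The same $\Phi$ handles heavier tails when there are no ties.

**Theorem 3 (Heavier envelopes).** *Suppose that Assumptions 1 and 2 hold, the MDP is tie-free, and the envelope has order $\nu\in(0,1)$. There is $\eta_0>0$ such that for every $\theta^{(0)}$, every $\eta\in(0,\eta_0]$ and all $K\ge K_0(\eta,\theta^{(0)})$,*

$$\Delta_K\le\exp\big(-c\,(\eta^{-1}\log K)^{\nu}\big).$$

### 4.2 Analysis of the horizon law

Let $\mathcal M_0$ be the MDP with one state and two actions, whose rewards are $1$ and $1/2$. It is tie-free and satisfies Assumption 1. On $\mathcal M_0$ we always start from $\theta^{(0)}=0$.

**Theorem 4 (Horizon criterion).** *Fix $\gamma$, a horizon law and a batch size $m$, and run (2) with the estimator (3).*

*(a) If $\sup_tW(t)/t<\infty$, the conclusions of Theorem 1 hold on every finite MDP that satisfies Assumption 1.*

*(b) If $\sup_tW(t)/t=\infty$, then on $\mathcal M_0$, for every $\eta>0$,*

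$$\limsup_{K\to\infty}\frac{\log\mathrm{Reg}_K}{\log K}=1.$$

*(c) If $W(t)=\Theta(t^q)$ with $q>1$, then for all sufficiently large $K$,*

$$\exp\big(-C(\eta^{-1}\log K)^{1/q}\big)\le\Delta_K\le\exp\big(-c(\eta^{-1}\log K)^{1/q}\big).$$

*The lower bound holds on $\mathcal M_0$ for every $\eta>0$. The upper bound holds for $\eta\le\eta_0$ on every tie-free MDP that satisfies Assumption 1.*

Thus a horizon law either guarantees logarithmic regret for small stepsizes, or guarantees no bound $O(K^{1-c})$ for any constant stepsize. Within the family (5), only $q=1$ passes.

**Corollary 5 (The $\alpha$-UPG family).** *Suppose that Assumption 1 holds. Fix $m$ and a sufficiently small $\eta$, and let $\epsilon\to0$.*

*(a) Consider $\alpha$-UGPOMDP with $\alpha\in(0,1)$, or $\alpha$-QPGT with $\alpha\in[0,1)$. A uniformly sampled iterate has expected suboptimality at most $\epsilon$ after $O(\epsilon^{-1}\log\epsilon^{-1})$ expected transitions. If the optimal policy is unique, the last iterate needs only $O(\epsilon^{-1})$.*

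*(b) For UGPOMDP on $\mathcal M_0$, the number of iterations after which $\Delta_K$ stays below $\epsilon$ is $\exp\big(\Theta(\eta\log^2\epsilon^{-1})\big)$.*

Unboundedness alone is not the cause of (b), since Q-PGT is also unbounded. A UGPOMDP trajectory of length $t$ that repeats the wrong action has probability $e^{-\Theta(t)}$, but it moves the logits by $\Theta(\eta t^2)$. Recovery takes time exponential in this displacement. For Q-PGT the displacement is only $O(\eta t)$, and a small stepsize makes the rarity of the event outweigh its cost.

**Remark 2.** For $\alpha>0$ the envelopes are bounded, and one need not know $\eta_0$. Any deterministic positive stepsizes $\eta^{(k)}\downarrow0$ give $\mathrm{Reg}_K=O(\log K/\eta^{(K)})$, however slowly they decrease. See Appendix D.4.

## 5 Conclusions

Under the exploration condition, softmax PG with one unbiased estimate per update and a small constant stepsize has logarithmic expected regret on every finite discounted MDP, provided that the envelope has an exponential moment. For random-horizon GPOMDP, the condition $W(t)=O(t)$ is necessary and sufficient for this guarantee. Estimators with the same mean, and with second moments and costs of the same order, can therefore have very different global rates. Explicit stepsize thresholds and a version of Theorem 3 with ties remain open.

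## Bibliography

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.

[3] J. Baxter, P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.

[4] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

[5] S. Foss, D. Korshunov, S. Zachary. *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer, 2013.

[6] B. Fox, P. Glynn. Simulating discounted costs. *Management Science*, 1989.

[7] Y. Jia, D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

[8] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

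[9] S. Labbi, D. Tiapkin, P. Mangold, E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization & coupled regularization. arXiv:2601.12604, 2026.

[10] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

[11] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

[12] M. Lu, M. Aghaei, A. Raj, S. Vaswani. Towards principled, practical policy gradient for bandits and tabular MDPs. arXiv:2405.13136, 2024.

[13] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[14] J. Mei et al. Stochastic gradient succeeds for bandits. *ICML*, 2023.

[15] J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

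[16] M. Menshikov, S. Popov, A. Wade. *Non-homogeneous Random Walks*. Cambridge University Press, 2016.

[17] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[18] S. Robertson et al. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

[19] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

[20] R. Yuan, A. Tretynko, S. Rossi, T. Hannagan. Unbiased policy gradient with random horizon. *EWRL*, 2024.

[21] J. Zhang, J. Kim, B. O'Donoghue, S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.

[22] K. Zhang, A. Koppel, H. Zhu, T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM Journal on Control and Optimization*, 2020.

## A Limitations

- The results concern tabular softmax policies under Assumption 1, with horizons independent of the trajectory. We report no experiments.
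- The constants and $\eta_0$ depend on the instance and are not explicit. Even exact softmax PG can need exponentially many steps [11], and large stepsizes cause polynomial regret already in bandits [2]. Our rates are therefore not comparable with minimax rates such as those of [4].
- The lower bounds keep $\eta$ and $m$ fixed as $K$ grows, and they are driven by rare runs. They do not contradict the stationarity bounds of [20], and they do not exclude tuning $\eta$ or $m$ to a known $K$.

## B Related Work

**Comparison with random-horizon PG.** Randomized truncation is classical in simulation [6, 17]. Zhang et al. [22] and Yuan et al. [20] use it to obtain stationarity guarantees. We take the $\alpha$-UPG estimators from [20], and (3) is their standard extension to other laws. Our contribution is the global analysis and the criterion on $W$.

**Comparison with gradient bandits.** Mei et al. [14] observed that, without ties, the noise is controlled by the gradient. Our use of tie-freeness in Theorem 3 follows that idea. Baudry et al. [2] found a gap in the rate argument of [14], proved logarithmic regret in special cases, and proved polynomial lower bounds for large stepsizes. Our lower bound shares their pattern of an unlucky start followed by a slow recovery. Here it applies to every stepsize, because the horizon creates a heavy tail out of bounded rewards.

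Lattimore [10] allows ties and uses the conservation of the sum of the logits, as we do. His stepsize shrinks like $1/\log K$, which gives regret of order $\log^2K$. Jia and Ouyang [7] give a Lyapunov analysis with a fixed stepsize when the optimal arm is unique. Theorem 1 allows a fixed stepsize, ties, many states and cycles together, but it lacks the explicit constants of these works.

**Comparison with softmax PG in MDPs.** With exact gradients, convergence is due to [1] and the $1/K$ rate to [13]. With sampled gradients, [15, 18] prove almost sure convergence for bandits and for finite-horizon MDPs. Such statements do not bound the expected regret. The bounds of Lu et al. [12] lie between $\tilde O(\epsilon^{-1})$ and $\tilde O(\epsilon^{-3})$. Their constants involve the inverse probabilities of optimal actions along the run, which Theorem 1 avoids. Other guarantees use regularization or change the parameterization [9, 19, 21].

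**Standard tools.** Equation (13) is the performance difference lemma [8]. The supermartingale in Appendix D.5 is an instance of the Lyapunov method for random walks [16]. Appendix E uses the single-big-jump principle [5].

## C Proofs of Section 3

### C.1 Proof of Lemma 1

For every $t\ge0$,

$$\mathbb E\,(W(H)-W(t))_+=\sum_{j\ge t}(j+1)\frac{\gamma^j}{p_j}\Pr(H>j)=\sum_{j\ge t}(j+1)\gamma^j.\tag{12}$$

In particular $\mathbb E\,W(H)=(1-\gamma)^{-2}$, so we may take expectations term by term in (3). This gives $\sum_t\gamma^t\,\mathbb E[r(s_t,a_t)\sum_{t'\le t}\psi_{s_{t'},a_{t'}}]$, which is the GPOMDP formula for $G$ [20, Eq. (3)].

The coefficient of $\psi_i$ in (3) is

$$Z_i=\sum_{t'<H}\mathbf 1\{(s_{t'},a_{t'})=i\}\sum_{t=t'}^{H-1}\frac{\gamma^t}{p_t}\,r(s_t,a_t).$$

Given $H$, each indicator has mean at most $\pi_i$. Hence $\Omega=r_{\max}W(H)$ is an envelope.

Suppose that $W(t)\le Bt^q$. By (12) and Markov's inequality, $\Pr(W(H)>Bt^q+1)$ decays geometrically in $t$. So $\Omega$ has order $1/q$.

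For (6), take $\Omega=\frac{r_{\max}}{1-\gamma}\sum_{t<H}\gamma^{\alpha t}$. It is an envelope because $(s_0,a_0)$ is independent of $H$ and equals $i$ with probability at most $\pi_i$. It has order $1$ because $H$ is geometric.

For a batch, average the coefficients and the envelopes $\Omega_1,\dots,\Omega_m$. The conditional bound follows by first conditioning on all the $\Omega_j$. The order is preserved because $(\frac1m\sum_j\Omega_j)^\nu\le\sum_j\Omega_j^\nu$ and the $\Omega_j$ are independent. ∎

## D Proofs of Section 4.1

Write $\dot h=\langle\nabla h,G\rangle$. We use two facts about regular functions.

- **(N1)** If $h$ is regular, then $\mathcal Nh\le C\sum_s\sum_{a\ne b}\pi_{s,a}\pi_{s,b}\le C$.
- **(N2)** Let $h=F(h_1,\dots,h_n)$, where the $h_j$ are regular and $F$ is $C^2$ with bounded first and second derivatives. Then $h$ is regular and $\mathcal Nh\le C\sum_j\mathcal Nh_j$.

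The first is immediate. The second follows from the chain rule, which gives $\nabla^2h\,y=\sum_jF_j\nabla^2h_j\,y+\sum_{j,j'}F_{jj'}\langle\nabla h_j,y\rangle\nabla h_{j'}$.

### D.1 The landscape near stationary policies

Put $\varsigma_\ell=1$ for $\ell<L$ and $\varsigma_L=-1$. Define

$$\varepsilon^\ell_i=\varsigma_\ell\,\mathrm{sign}(A^\ell_i),\qquad I_\ell=\{i:\varepsilon^\ell_i=1\}.$$

For $\ell<L$, the set $I_\ell$ consists of the pairs that improve on $V^\ell$. Since $A^L\le0$, the set $I_L$ consists of all suboptimal pairs.

**Lemma 2.** *Under Assumption 1, the following hold.*

1. *$\|V^\pi-V^\ell\|_\infty+\|A^\pi-A^\ell\|_\infty\le Cu_\ell$, and $cu_L\le J^\star-J\le Cu_L$.*
2. *$\|G\|+\|\nabla^2J\|\le Cu$.*
3. *For each $\delta>0$, $\|G\|$ is bounded away from zero on $\{u\ge\delta\}$.*
4. *There are $c_0,\delta_0\in(0,1)$ with the following property. If $\ell<j$, or if $j<\ell=L$, then $u_j<\delta_0$ implies $\max_{i\in I_\ell}\pi_i\ge c_0$. In particular, every $I_\ell$ is nonempty.*

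*Proof.* Let $P_\pi$ be the state transition matrix of $\pi$. The Bellman equation gives $(I-\gamma P_\pi)(V^\pi-V^\ell)=\sum_a\pi_{\cdot,a}A^\ell_{\cdot,a}$. Hence

$$V^\pi-V^\ell=(I-\gamma P_\pi)^{-1}\sum_a\pi_{\cdot,a}A^\ell_{\cdot,a},\qquad J-J_\ell=\sum_{s,a}\mu_s\pi_{s,a}A^\ell_{s,a}.\tag{13}$$

The function $\mu_s$ is smooth and positive on the compact set of policies, so $\mu_s\ge c$. Part 1 follows.

The first two $\theta$-derivatives of $\mu_s$ are bounded, and those of $\pi_i$ are $O(\pi_i)$. Differentiating (13) gives $\|G\|+\|\nabla^2J\|\le Cu_\ell$ for every $\ell$. This is part 2.

Formula (1) extends $G$ continuously to all policies. Suppose that it vanishes at $\pi$. Then $A^\pi$ vanishes on the support of $\pi$, so any deterministic policy within that support has value function $V^\pi$. Thus $V^\pi=V^\ell$ for some $\ell$, and $u_\ell(\pi)=0$. Compactness gives part 3.

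For part 4, by compactness it suffices to show that $u_j(\pi)=0$ forces $\pi_i>0$ for some $i\in I_\ell$. By part 1, $V^\pi=V^j\ne V^\ell$, so $u_\ell(\pi)>0$. This settles the case $\ell=L$. If $\ell<j$, the last sum in (13) equals $J_j-J_\ell\ge0$ and has a nonzero term. It therefore has a positive term. ∎

### D.2 The functions $D_i$

Let $a_0$ be the smallest nonzero value of $|A^\ell_i|$ over all $\ell$ and $i$. Let $\bar A=2r_{\max}/(1-\gamma)$, which bounds all advantages. In (11), fix $\kappa=\min\{1/e,\;a_0/(8M\bar A)\}$.

**Lemma 3.** *Each $D_i$ is regular and satisfies*

$$1+\log\frac1{\pi_i}\le D_i\le M\log\frac2{\kappa\pi_i},\qquad\mathcal ND_i\le C\pi_i.\tag{14}$$

*Moreover, $\mathrm{sign}(A^\pi_i)\,\dot D_i\le-c\pi_i$ whenever $|A^\pi_i|\ge a_0/2$.*

*Proof.* Let $i=(s,a)$. The function $D_i$ depends only on the logits at $s$, so we drop $s$ from the notation. The product $\prod_b(1+\pi_b/(\kappa\pi_a))$ is at least $1/(\kappa\pi_a)$, and each factor is at most $2/(\kappa\pi_a)$. This gives the bounds on $D_i$.

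Let $\sigma_b=\pi_b/(\pi_b+\kappa\pi_a)$. Then

$$\nabla D_i=\sum_b\sigma_b(e_b-e_a),\qquad\nabla^2D_i=\sum_b\sigma_b(1-\sigma_b)(e_b-e_a)(e_b-e_a)^\top,$$

so $D_i$ is regular. We also have

$$(1-\sigma_b)\pi_b\le\kappa\pi_a,\qquad\tfrac12\le\sigma_a\le\sum_b\sigma_b\le M.\tag{15}$$

For any $y$ with $\sum_by_b=0$,

$$\langle\nabla D_i,y\rangle=-\sum_b(1-\sigma_b)y_b-y_a\sum_b\sigma_b.\tag{16}$$

Consider the term of $\mathcal ND_i$ indexed by actions $b\ne b'$. If one of them is $a$, the term is $O(\pi_a)$ by regularity. Otherwise, by (16) and the Hessian formula, it is at most $C\pi_b\pi_{b'}[(1-\sigma_b)+(1-\sigma_{b'})]$. By (15), this is also $O(\pi_a)$.

Finally, take $y=G$ in (16). By (1) and (15),

$$\dot D_i=-\mu_s\pi_a\Big(A^\pi_a\sum_b\sigma_b+\xi\Big),\qquad|\xi|\le\kappa M\bar A\le a_0/8.$$

If $|A^\pi_a|\ge a_0/2$, the first term in the bracket has absolute value at least $a_0/4$. The last claim follows. ∎

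### D.3 Proof of Proposition 2

**Part I: Construction.** Fix a smooth convex function $\chi$ with $\chi(x)=0$ for $x\le-1$ and $\chi(x)=x$ for $x\ge1$. Then $0\le\chi'\le1$. Put $b_0=1+M\log(2/(\kappa c_0))$.

Define the open regions $R_\ell=\{\theta:u_\ell<\delta\}$. By Lemma 2, we can choose $\delta\le\min\{\delta_0,e^{-b_0-1}\}$ so small that they are disjoint and $\|A^\pi-A^\ell\|_\infty\le a_0/2$ on $R_\ell$. Then $u=u_\ell$ on $R_\ell$, and $u\ge\delta$ outside all regions. By Lemma 3,

$$\varsigma_\ell\,\varepsilon^\ell_i\,\dot D_i\le-c\pi_i\quad\text{on }R_\ell,\text{ whenever }\varepsilon^\ell_i\ne0.\tag{17}$$

For $\ell=1,\dots,L$, define recursively

$$D^\ell_i=\chi\Big(D_i-M\sum_{j<\ell}E_j\Big),\qquad E_\ell=\chi\Big(-\log\sum_{i\in I_\ell}e^{-D^\ell_i}-b_0\Big),$$

$$\Psi_\ell=(NM+1)E_\ell-\sum_i\varepsilon^\ell_i\,\chi\big(ME_\ell-D^\ell_i-1\big).$$

All these functions are regular by (N2). We have $E_\ell\ge0$ and $0\le D^\ell_i\le\chi(D_i)=D_i$. Each $\chi$ in the last sum lies in $[0,ME_\ell]$, because $\chi(-1)=0$ and $\chi'\le1$. Therefore

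$$E_\ell\le\Psi_\ell\le(2NM+1)E_\ell.\tag{18}$$

Suppose that $\ell<j$, or that $j<\ell=L$. By Lemma 2(4) and (14), at each point of $R_j$ some $i\in I_\ell$ has $D^\ell_i\le b_0-1$. Hence

$$E_\ell=\Psi_\ell=0\ \text{ on }R_j,\qquad\text{if }\ell<j\text{ or }j<\ell=L.\tag{19}$$

In particular, $D^\ell_i=D_i$ on $R_\ell$. There we also have $\sum_{i\in I_\ell}e^{-D_i}\le u<e^{-b_0-1}$, so

$$E_\ell=-\log\sum_{i\in I_\ell}e^{-D_i}-b_0\ \ge\ \log\frac1u-b_0\quad\text{on }R_\ell.\tag{20}$$

**Part II: Noise.** We show by induction on $\ell$ that $\mathcal NE_\ell+\mathcal N\Psi_\ell\le Cu$ everywhere. There are four cases.

- *Outside all regions.* Use (N1) and $u\ge\delta$.
- *On $R_j$ with $j>\ell$.* Both functions vanish by (19).
- *On $R_\ell$.* Both are functions of those $D_i$ with $A^\ell_i\ne0$. For these, $\mathcal ND_i\le C\pi_i\le Cu$, and (N2) applies.
- *On $R_j$ with $j<\ell$.* By (N2), it suffices to show $\mathcal ND^\ell_i\le Cu$ for every $i$. If the argument of $\chi$ in $D^\ell_i$ is below $-1$, then $D^\ell_i$ vanishes nearby. Otherwise (20) gives $D_i\ge ME_j-1\ge M\log(1/u)-C$. Then (14) gives $\pi_i\le Cu$, and so $\mathcal ND_i\le Cu$. Now apply (N2) and the induction hypothesis.

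**Part III: Drift on $R_\ell$.** Write $x_i=e^{-D_i}$, so that $x_i\le\pi_i$. By (20), (17) and Cauchy–Schwarz,

$$\varsigma_\ell\dot E_\ell=\frac{\sum_{i\in I_\ell}x_i\,\varsigma_\ell\dot D_i}{\sum_{i\in I_\ell}x_i}\le-c\,\frac{\sum_{i\in I_\ell}x_i^2}{\sum_{i\in I_\ell}x_i}\le-c\,e^{-E_\ell}.$$

Put $\chi'_i=\chi'(ME_\ell-D_i-1)$. Then

$$\varsigma_\ell\dot\Psi_\ell=\Big(NM+1-M\sum_i\varepsilon^\ell_i\chi'_i\Big)\varsigma_\ell\dot E_\ell+\sum_i\chi'_i\,\varsigma_\ell\varepsilon^\ell_i\dot D_i\le-c\,e^{-E_\ell}-c\sum_{i:A^\ell_i\ne0}\chi'_i\pi_i,$$

since the bracket is at least $1$. If $\chi'_i<1$, then $D_i>ME_\ell-2$, and (14) gives $\pi_i\le Ce^{-E_\ell}$. So every term of $u_\ell$ is controlled by one of the two terms on the right. Hence

$$-\varsigma_\ell\dot\Psi_\ell\ge cu\quad\text{on }R_\ell.\tag{21}$$

**Part IV: Assembly.** Define

$$\Phi=B_0J+\Psi_L-\sum_{\ell<L}B_\ell\Psi_\ell,$$

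with constants $B_\ell\ge1$ chosen as follows. We have $\dot J=\|G\|^2\ge0$ everywhere. By regularity and Lemma 2(2), we also have $|\dot\Psi_j|\le Cu$ everywhere.

On $R_L$, (19) and (21) give $\dot\Phi\ge cu$. On $R_\ell$ with $\ell<L$, the functions $\Psi_j$ with $j<\ell$ vanish. We can therefore choose $B_{L-1},\dots,B_1$ in this order, each so large that (21) dominates the terms with higher index. Finally, by Lemma 2(3), we choose $B_0$ so large that $\dot\Phi\ge cu$ outside all regions. Part II and Lemma 2(2) give $\mathcal N\Phi\le Cu$. This proves (9).

By (18)–(20) and the boundedness of $J$, we have $\Phi\le\log u+C$ on $R_\ell$ for $\ell<L$, and $\Phi\ge\log(1/u)-C$ on $R_L$. Also $u=u_L$ on $R_L$, $u\ge\delta$ outside all regions, and $u_L\le|\mathcal S|$ everywhere. These facts give the first and third inequalities of (10).

Some $i\in I_L$ has $\pi_i\ge u_L/N$, so (14) gives $E_L\le M\log(1/u_L)+C$. Since $\Phi\le\Psi_L+C$, (18) gives the second inequality of (10) with $1/\beta=M(2NM+1)$.

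**Part V: Unique optimal policy.** Now each state has exactly one action $a^\star$ with $A^L_{s,a^\star}=0$. Replace $\Psi_L$ by $\chi(\log(1/u_L)-b_0)$. This function is regular by (N2), because each $\log\pi_i$ is regular. It vanishes on $R_j$ for $j<L$, and it equals $\log(1/u_L)-b_0$ on $R_L$.

Of any two distinct actions at a state, at least one is suboptimal. So (N1) gives $\mathcal N\Psi_L\le Cu$ on $R_L$, and hence everywhere.

On $R_L$ we have $G_{s,b}\le-c\pi_{s,b}$ for $b\ne a^\star$, and thus $G_{s,a^\star}\ge0$. Therefore

$$\dot u_L=-\sum_s\pi_{s,a^\star}\sum_{b\ne a^\star}\pi_{s,b}\,(G_{s,a^\star}-G_{s,b})\le-cu_L^2,$$

which gives (21) for $\ell=L$. Part IV applies again, now with $\Psi_L\le\log(1/u_L)+C$. So $\beta=1$. ∎

### D.4 Proof of Theorem 1

**Lemma 4.** *Under the hypotheses of Theorem 1, there is $\eta_0>0$ with the following property. Let $f(x)=x$, or $f(x)=e^{\zeta x}/\zeta$ with $0<|\zeta|\le2$. For all $\theta$ and all $\eta\le\eta_0$,*

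$$c\eta\,u\,f'(\Phi)\le\mathbb E\,f\big(\Phi(\theta+\eta\widehat G)\big)-f(\Phi)\le C\eta\,u\,f'(\Phi),$$

*where $u$ and $\Phi$ are evaluated at $\theta$.*

*Proof.* Let $t\in[0,\eta]$, $\theta'=\theta+t\widehat G$ and $\varphi(t)=\Phi(\theta')$. We have $\|\widehat G\|_\infty\le\Omega$. So between $\theta$ and $\theta'$ each $\pi_i$, and hence $u$, changes by a factor of at most $e^{2\eta\Omega}$. The bound $\mathcal N\Phi\le Cu$ at $\theta'$ then gives, for $y=e_{s,a}-e_{s,b}$,

$$|\langle\nabla\Phi(\theta'),y\rangle|+\|\nabla^2\Phi(\theta')y\|\le\frac{Ce^{6\eta\Omega}\,u}{\pi_{s,a}\pi_{s,b}},$$

with the right side evaluated at $\theta$. By (1), $\widehat G=\sum_{s,a,b}Z_{s,a}\pi_{s,b}(e_{s,a}-e_{s,b})$. Summing over $s,a,b$ gives

$$|\varphi'(t)|+\|\nabla^2\Phi(\theta')\widehat G\|\le Ce^{6\eta\Omega}\,u\sum_i\frac{|Z_i|}{\pi_i}.$$

By regularity, we also have $|\varphi'(t)|\le C\|\widehat G\|\le C\Omega$. Hence

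$$\varphi'(t)^2+|\varphi''(t)|\le C\,\Omega\,e^{6\eta\Omega}\,u\sum_i\frac{|Z_i|}{\pi_i}.$$

Moreover, $|f''|\le2f'$ and $f'(\varphi(t))\le e^{C\eta\Omega}f'(\Phi)$. Apply Taylor's theorem to $f\circ\varphi$, use unbiasedness in the linear term, and condition on $\Omega$ in the remainder. This gives

$$\big|\mathbb E f(\varphi(\eta))-f(\Phi)-\eta f'(\Phi)\dot\Phi\big|\le C\eta^2u\,f'(\Phi)\,\mathbb E\big[\Omega^2e^{C\eta\Omega}\big].$$

The last expectation stays bounded as $\eta\to0$. Since $cu\le\dot\Phi\le Cu$, the claim follows. ∎

Write $X_k=\Phi(\theta^{(k)})$ and $U_k=u(\theta^{(k)})$.

**Exponential moments.** Apply Lemma 4 with $\zeta=\beta$. By (10), $U_ke^{\beta X_k}\le C$, so

$$\mathbb E\,e^{\beta X_K}\le C(1+\eta K).\tag{22}$$

With $\zeta=-2$, the lemma gives $\mathbb E\,e^{-2X_k}\le e^{-2X_0}$. Now put $y_k=\mathbb E\,e^{-X_k}$. With $\zeta=-1$ and $U_k\ge ce^{-|X_k|}$, it gives

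$$y_{k+1}\le y_k-c\eta\,\mathbb E\min\{1,e^{-2X_k}\}.$$

By Cauchy–Schwarz, $y_k^2\le\mathbb E\min\{1,e^{-2X_k}\}\cdot\mathbb E\max\{1,e^{-2X_k}\}$. The last factor is at most $1+e^{-2X_0}$. Hence $y_{k+1}\le y_k-c\eta y_k^2$, which implies $1/y_{k+1}\ge1/y_k+c\eta$. Therefore

$$\mathbb E\,e^{-X_K}\le\frac{C}{1+\eta K}.\tag{23}$$

By Jensen's inequality, (22) and (23) give

$$\log(1+\eta K)-C\le\mathbb EX_K\le C\log(2+\eta K).\tag{24}$$

**Regret.** By Lemma 2(1) and (10),

$$c\,\mathbb EU_k\le\Delta_k\le C\,\mathbb E\big[U_k(1+e^{-X_k})\big].$$

Lemma 4, with $f(x)=x$ and $f(x)=-e^{-x}$, then gives

$$c\,\mathbb E[X_{k+1}-X_k]\le\eta\Delta_k\le C\big(\mathbb E[X_{k+1}-X_k]+y_k-y_{k+1}\big).\tag{25}$$

Summing over $k<K$ and using (24) proves (7).

**Last iterate.** If the optimal policy is unique, then $\beta=1$, so $ce^{-|\Phi|}\le J^\star-J\le Ce^{-\Phi}$. The upper bound in (8) follows from (23). For the lower bound, use $\mathbb Ee^{-|X_K|}\ge1/\mathbb Ee^{|X_K|}$ together with (22) and (23). ∎

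**Proof of Remark 2.** Start at the first index $k_0$ with $\eta^{(k_0)}\le\eta_0$. Since $\Omega$ is bounded, $\theta^{(k_0)}$ lies in a deterministic bounded set. From then on, (25) holds with $\eta^{(k)}$ in place of $\eta$, and the proof of (22) gives $\mathbb Ee^{\beta X_K}=O(K)$. Thus $\sum_{k<K}\eta^{(k)}\Delta_k=O(\log K)$. Since the stepsizes are nonincreasing, the claim follows. ∎

### D.5 Proof of Theorem 3

In a tie-free MDP, each $A^\ell$ vanishes at exactly one action per state. Hence $\sum_s\sum_{a\ne b}\pi_{s,a}\pi_{s,b}\le2u$. By (1) and Assumption 2,

$$\|\widehat G\|\le C\Omega,\qquad\mathbb E\big[\|\widehat G\|\;\big|\;\Omega\big]\le Cu\,\Omega.$$

Keep the notation $X_k,U_k$, and let $\mathbb E_k$ denote expectation given the first $k$ updates. Put $\xi_k=(X_{k+1}-X_k)/\eta$. By regularity, $|\xi_k|\le C\|\widehat G\|$ and $\xi_k\ge\langle\nabla\Phi,\widehat G\rangle-C\eta\|\widehat G\|^2$. So, for sufficiently small $\lambda\in(0,1]$ and $\eta_0$,

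$$\mathbb E_k\,\xi_k\ge cU_k,\qquad\mathbb E_k\big[\xi_k^2e^{\lambda|\xi_k|^\nu}\big]\le CU_k.\tag{26}$$

**Part I: Large falls are rare.** We claim that for every bounded stopping time $\tau$ and every $y>0$,

$$\Pr\big(X_k\le X_\tau-y\text{ for some }k\ge\tau\big)\le C\exp\big(-\lambda(y/\eta)^\nu\big).\tag{27}$$

Let $F(x)=\exp(-\lambda x_+^\nu)$. By subadditivity of $x\mapsto x^\nu$, we have $F(x+\xi)\le F(x)e^{\lambda|\xi|^\nu}$. For $x\ge1$ and every real $\xi$,

$$F(x+\xi)-F(x)-F'(x)\xi\le Cx^{2\nu-2}F(x)\,\xi^2e^{\lambda|\xi|^\nu}.$$

For $|\xi|\le x/2$, this is Taylor's theorem with $F''(x')\le Cx^{2\nu-2}F(x')$ on $[x/2,3x/2]$. For $|\xi|>x/2$, bound $F(x+\xi)$ and $|F'(x)\xi|$ separately, using $1\le4\xi^2/x^2$ and $|\xi|\le2\xi^2/x$.

By (26),

$$\mathbb E_kF(x+\xi_k)\le F(x)-U_kF(x)\,x^{\nu-1}\big(c-Cx^{\nu-1}\big).$$

Since $\nu<1$, the right side is at most $F(x)$ for all $x\ge x_0$, where $x_0\ge1$ is a constant. Consider the process $F\big(x_0+(X_k-X_\tau+y)/\eta\big)$ for $k\ge\tau$, stopped when $X_k\le X_\tau-y$. It is a nonnegative supermartingale. It starts at $F(x_0+y/\eta)$, and it is at least $F(x_0)$ if it is ever stopped. This proves (27).

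**Part II: Leaving a strip.** Let $y=\frac12\log K$, with $K$ so large that $y\ge1$ and $|X_0|\le y/2$. Let $\tau$ be the first $k$ with $|X_k|\ge y$, capped at $K$. Since $x\le1+x^2$,

$$X_\tau\le y+1+\eta^2\sum_{k<\tau}\xi_k^2.$$

Taking expectations and using (26) gives $(c\eta-C\eta^2)\,\mathbb E\sum_{k<\tau}U_k\le3y$. For $k<\tau$, (10) gives $U_k\ge ce^{-y}$. After decreasing $\eta_0$ if necessary, we obtain $\mathbb E\tau\le Cye^y/\eta$. Since $K=e^{2y}$, it follows that $\Pr(\tau=K)\le Cye^{-y}/\eta$.

If $\tau<K$ and $X_K<y/2$, then $X$ has fallen by at least $y/2$, either from time $0$ or from time $\tau$. If $X_K\ge y/2$, then the suboptimality is at most $Ce^{-\beta y/2}$ by (10). Therefore, by (27),

$$\Delta_K\le Ce^{-\beta y/2}+\frac{Cye^{-y}}{\eta}+C\exp\big(-\lambda(y/2\eta)^\nu\big).$$

Since $\nu<1$, the last term dominates as $K\to\infty$. This proves the theorem. ∎

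## E Proofs of Section 4.2

### E.1 Proof of Theorem 4

Part (a) follows from Lemma 1 and Theorem 1. The upper bound in (c) follows from Lemma 1 and Theorem 3. Both lower bounds follow from the next lemma.

**Lemma 5.** *There is $t_0=t_0(\gamma)$ such that the following holds on $\mathcal M_0$, for every horizon law, batch size $m$ and stepsize $\eta>0$. If $t\ge t_0$ and*

$$\frac{\eta W(t)}4\ge1+\log\Big(1+\frac{8\eta K}{(1-\gamma)^2}\Big),\tag{28}$$

*then*

$$\Delta_k\ge\frac18\Big(\frac{(\gamma/4)^t}{2W(t)}\Big)^m\qquad\text{for all }1\le k\le K.$$

*Proof.* Let $a$ be the action with reward $1$ and $b$ the action with reward $1/2$. Put $z_k=\theta^{(k)}_b-\theta^{(k)}_a$. When $z_k\ge0$, the suboptimality $\pi_b/(2(1-\gamma))$ is at least $1/4$. The score of a sampled action $a_j$ has inner product $2(\mathbf 1\{a_j=b\}-\pi_b)$ with $e_b-e_a$.

*The first update.* Generate a trajectory by drawing an infinite sequence of uniform actions and an independent horizon $H$. Consider the event

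$$a_0=\dots=a_{2t-1}=b,\qquad H\ge t,\qquad W(H)-W(2t)\le W(t)/4.$$

On this event, split $\langle\widehat G,e_b-e_a\rangle$ according to the time index of the reward in (3).

- The indices below $t$ contribute exactly $W(t)/2$.
- The indices in $[t,2t)$ contribute a nonnegative amount.
- The remaining indices contribute at least $-(W(H)-W(2t))_+\ge-W(t)/4$.

So the inner product is at least $W(t)/4$.

The last term of (4) gives $\Pr(H\ge t)=p_{t-1}\ge\gamma^t/W(t)$. By (12) and Markov's inequality,

$$\Pr\big(W(H)-W(2t)>W(t)/4\big)\le\frac4{W(t)}\sum_{j\ge2t}(j+1)\gamma^j\le\frac{\gamma^t}{2W(t)}$$

for $t\ge t_0(\gamma)$. The event therefore has probability at least $(\gamma/4)^t/(2W(t))$. If it occurs for all $m$ trajectories of the first batch, then $z_1\ge y$, where $y=\eta W(t)/4\ge1$.

*Slow recovery.* We have $\mathbb E|2(\mathbf 1\{a_j=b\}-\pi_b)|=4\pi_a\pi_b\le4e^{-z_k}$ and $\mathbb EW(H)=(1-\gamma)^{-2}$. Hence

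$$\mathbb E_k|z_{k+1}-z_k|\le\frac{4\eta\,e^{-z_k}}{(1-\gamma)^2}.$$

Condition on $z_1\ge y$, and let $\tau$ be the first $k\ge1$ with $z_k<y-1$. The sum $\sum_{1\le k<\min\{\tau,K\}}|z_{k+1}-z_k|$ has mean at most $4\eta Ke^{1-y}/(1-\gamma)^2$, which is at most $1/2$ by (28). This sum exceeds $1$ if $\tau\le K$. So, with conditional probability at least $1/2$, we have $z_k\ge y-1\ge0$ for all $1\le k\le K$. The lemma follows. ∎

For (b), choose $t_n\to\infty$ with $W(t_n)/t_n\to\infty$, and set $K_n=\lfloor\exp(\eta W(t_n)/8)\rfloor$. Condition (28) holds for large $n$. Since $t_n+\log W(t_n)=o(\log K_n)$, Lemma 5 gives $\mathrm{Reg}_{K_n}\ge K_n^{1-o(1)}$. As $\mathrm{Reg}_K\le CK$, the limit superior equals $1$.

For the lower bound in (c), the right side of (28) is at most $2\log K$ for large $K$. So (28) holds with $t=\lceil C(\eta^{-1}\log K)^{1/q}\rceil$, and $t\ge t_0$ for large $K$. Since $W(t)=O(t^q)$, Lemma 5 gives $\Delta_K\ge e^{-Ct}$, as required. ∎

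### E.2 Proof of Corollary 5

By Lemma 1, the estimators in (a) have envelopes of order $1$. Each iteration uses a finite expected number of transitions, which does not depend on $\theta$. A uniformly sampled iterate has expected suboptimality $\mathrm{Reg}_K/K$, so (7) and (8) give (a).

For UGPOMDP, $W(t)=t(t+1)/2$. Both bounds of Theorem 4(c) apply to $\mathcal M_0$ with $q=2$, and solving them for $K$ gives (b). ∎
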